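# Optimal oracle inequalities for the penalized blockwise Stein rule

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the linear inverse problem $Y=Af+\epsilon\xi$, with $A$ compact and $\xi$ a Gaussian white noise. Marteau showed, by a risk hull argument, that the penalized blockwise Stein rule mimics the best blockwise constant filter under a moment condition on the penalty. We prove oracle inequalities that need no condition on the operator, the blocks or the penalty, and that improve both the leading constant and the remainder. A converse gives a necessary and sufficient condition for the rule to be sharp. We then prove a matching lower bound for all estimators. For polynomial or exponential spectra and arbitrary blocks, if some estimator has leading constant $1+\tau$, then a Stein rule has leading constant $1+(1+\delta)\tau$ and a remainder of no larger order. For mildly ill-posed problems with weakly geometric blocks, we find the minimal penalty, which violates the hull condition, and the asymptotically smallest $\tau$ that any estimator can attain.

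## Contents

1. Introduction
2. The penalized blockwise Stein rule
3. Oracle inequalities
4. Optimality among all estimators
5. The minimal penalty
6. Proofs and technical lemmas

## 1. Introduction

Consider the problem of recovering $f$ from

$$Y=Af+\epsilon\xi, \tag{1.1}$$

where $A$ is a known injective compact operator between two Hilbert spaces, $\epsilon>0$ is known and $\xi$ is a Gaussian white noise. Let $(b_k,\phi_k,\psi_k)_{k\ge1}$ be a singular value decomposition of $A$, and put $\theta_k=\langle f,\phi_k\rangle$ and $z_k=b_k^{-1}\langle Y,\psi_k\rangle$. Then (1.1) becomes

$$z_k=\theta_k+\sqrt{v_k}\,\xi_k,\qquad v_k=\epsilon^2b_k^{-2}, \tag{1.2}$$

with independent standard Gaussian $\xi_k$. The variances $v_k$ are unbounded, so the observations have to be damped. A filter $\lambda\in[0,1]^{\mathbb N}$ defines the linear estimator $(\lambda_kz_k)_k$, whose quadratic risk is

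$$R(\theta,\lambda)=\sum_{k\ge1}\left[(1-\lambda_k)^2\theta_k^2+\lambda_k^2v_k\right].$$

The best filter in a family $\Lambda$ depends on $\theta$. One therefore looks for an estimator $\hat\theta$ satisfying an oracle inequality

$$\mathbb E_\theta\|\hat\theta-\theta\|^2\le(1+\tau_\epsilon)\inf_{\lambda\in\Lambda}R(\theta,\lambda)+C\epsilon^2,\qquad\forall\theta\in\ell^2, \tag{1.3}$$

for all small $\epsilon$, with $\tau_\epsilon\ge0$ and $C$ independent of $\epsilon$. We call $\hat\theta$ *sharp* if this holds with $\tau_\epsilon\to0$.

Unbiased risk estimation gives inequalities of this kind for finite families [5]. For ordered families, additional penalties that control the variability of the loss were developed in [4] and [12]. For blockwise constant filters, the standard method is the penalized blockwise Stein rule of Cavalier and Tsybakov [6, 7]. It is related to block thresholding of wavelet coefficients [3, 8]. Lower bounds for a particular blockwise estimator in the direct model are given in [11].

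Our starting point is the paper of Marteau [14]. He interpreted the Stein rule as a risk hull method in the sense of [4], and deduced a sufficient condition on the penalty for the rule to be sharp. He left open whether this condition can be relaxed, whether the penalty can be as small as the standard deviation of the noise energy in a block, and how the leading constant should be balanced against the remainder.

This paper answers the three questions. We work directly with the risk of the rule, without a hull. For every spectrum, all blocks and every penalty, we determine up to numerical constants which oracle inequalities the rule satisfies. We then show that, for all the usual spectra, no other estimator achieves an essentially better balance between the leading constant and the remainder.

Section 2 recalls the rule and the known results. Section 3 contains the oracle inequalities and their converse, and Section 4 the lower bound for arbitrary estimators. Mildly ill-posed problems are treated in Section 5. The technical lemmas and the proofs of Theorems 2–4 are in Section 6.

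## 2. The penalized blockwise Stein rule

Let $1=K_0<K_1<\dots<K_J=N+1$ be integers, which may depend on $\epsilon$. They define blocks $I_j=\{K_{j-1},\dots,K_j-1\}$ of length $T_j$. Write $\|x\|_{(j)}^2=\sum_{k\in I_j}x_k^2$ and

$$\sigma_j^2=\sum_{k\in I_j}v_k,\quad \Sigma_j^2=\sum_{k\in I_j}v_k^2,\quad m_j=\max_{k\in I_j}v_k,\quad\Delta_j=\frac{m_j}{\sigma_j^2},\quad\eta_j=\sum_{k\in I_j}v_k(\xi_k^2-1).$$

We often use that $m_j\le\Sigma_j\le\sigma_j^2$ and $\Sigma_j^2\le m_j\sigma_j^2$.

From now on, the family in (1.3) is the set $\Lambda^\star$ of filters that are constant on each block and vanish for $k>N$. Its best element $\lambda^0$ has risk

$$R(\theta,\lambda^0)=\sum_{j=1}^JR_j(\theta)+\sum_{k>N}\theta_k^2,\qquad R_j(\theta)=\frac{\sigma_j^2\|\theta\|_{(j)}^2}{\sigma_j^2+\|\theta\|_{(j)}^2}.$$

Given deterministic penalties $\mathrm{pen}_j\ge0$, put $\varphi_j=\mathrm{pen}_j/\sigma_j^2$. The penalized blockwise Stein rule is

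$$\theta_k^\star=\lambda_j^\star z_k\quad(k\in I_j),\qquad\lambda_j^\star=\left(1-\frac{\sigma_j^2+\mathrm{pen}_j}{\|z\|_{(j)}^2}\right)_+,$$

with $\theta^\star_k=0$ for $k>N$. It has been studied under two conditions.

**Assumption A1**: $\ \sum_jm_j\exp\left[-\varphi_j^2/\{16\Delta_j(1+2\sqrt{\varphi_j})\}\right]\le C_1\epsilon^2$, *with $C_1$ independent of $\epsilon$.*

**Assumption A2**: $\ \sum_j\mathbb E[\eta_j-\mathrm{pen}_j]_+\le C_2\epsilon^2$, *with $C_2$ independent of $\epsilon$.*

**Theorem 1.**

*(a) (Cavalier and Tsybakov [7], as quoted in [14].) If A1 holds and $0<\varphi_j\le1-4\Delta_j$ for all $j$, then $\theta^\star$ satisfies (1.3) with $\tau_\epsilon=\max_j(2\varphi_j+16\Delta_j/\varphi_j)$ and $C=8C_1$.*

*(b) (Marteau [14, Theorem 4].) If A2 holds, $\max_j\varphi_j\to0$ and $\rho_\epsilon=\max_j\sqrt{\Delta_j}\to0$, then $\theta^\star$ is sharp.*

The proof of (b) gives $\tau_\epsilon=2\max_j\varphi_j+O(\rho_\epsilon)$. We do not use Theorem 1. Both of its parts follow from Theorem 2 below.

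## 3. Oracle inequalities

At $\theta=0$ the oracle risk vanishes, while

$$\mathbb E_0\|\theta^\star\|^2=\sum_{j=1}^J\omega_j,\qquad\omega_j=\mathbb E\,\frac{[\eta_j-\mathrm{pen}_j]_+^2}{\sigma_j^2+\eta_j}. \tag{3.1}$$

No oracle inequality for $\theta^\star$ can have a remainder smaller than (3.1), whatever its leading constant. Our first result shows that this remainder is attained.

**Theorem 2.** *Let the sequence $(b_k)$, the blocks, the penalties and $\epsilon>0$ be arbitrary. For all $\theta\in\ell^2$,*

$$\mathbb E_\theta\|\theta^\star-\theta\|^2\le R(\theta,\lambda^0)+\sum_{j=1}^J\frac{\mathrm{pen}_j+2\Sigma_j+8m_j}{\sigma_j^2}R_j(\theta)+\sum_{j=1}^J\omega_j, \tag{3.2}$$

*and, for a numerical constant $c_0$,*

$$\mathbb E_\theta\|\theta^\star-\theta\|^2\le R(\theta,\lambda^0)+\sum_{j=1}^J\varphi_jR_j(\theta)+\sum_{j=1}^J\bar\omega_j,\qquad\bar\omega_j=\omega_j+4m_j\mathbf 1_{\{\mathrm{pen}_j<c_0\Sigma_j\}}. \tag{3.3}$$

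*Moreover,*

$$\omega_j\le\min\left\{\mathbb E[\eta_j-\mathrm{pen}_j]_+,\ 4m_jP(\eta_j>\mathrm{pen}_j)\right\}, \tag{3.4}$$

*and $\bar\omega_j$ obeys the same bound up to a numerical factor.*

We have not tried to optimize $c_0$ or this factor, and (3.2) is the better bound for numerical purposes.

Let us compare with Theorem 1. Under A2 alone, (3.3) gives (1.3) with

$$\tau_\epsilon=\max_j\varphi_j.$$

Thus the factor 2 and the term $O(\rho_\epsilon)$ of part (b) are removed. In the setting of part (a) we have $\Delta_j\le1/4$, so the weight in (3.2) is at most $\varphi_j+6\sqrt{\Delta_j}\le2\varphi_j+16\Delta_j/\varphi_j$. By (3.4) and Lemma 3 in Section 6, the remainder is at most $4\sum_jm_j\exp(-\varphi_j^2/(8\Delta_j))\le4C_1\epsilon^2$.

The gain over A2 has a simple source. A hull has to cover every filter, including the one equal to 1 on a block of pure noise. The rule only pays $\omega_j=\mathbb E_0\lambda_j^\star[\eta_j-\mathrm{pen}_j]_+$, and $\lambda_j^\star$ is small when the threshold is barely exceeded.

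We now turn to the converse. For an estimator $\hat\theta$ and weights $\tau=(\tau_1,\dots,\tau_J)\in[0,\infty)^J$, define

$$\mathcal E(\hat\theta,\tau)=\sup_{\theta:\ \theta_k=0,\ k>N}\left\{\mathbb E_\theta\|\hat\theta-\theta\|^2-\sum_{j=1}^J(1+\tau_j)R_j(\theta)\right\}.$$

A number $\tau$ is identified with the vector $(\tau,\dots,\tau)$. Inequality (1.3) implies $\mathcal E(\hat\theta,\tau_\epsilon)\le C\epsilon^2$. For $\theta^\star$ the two statements are equivalent, because the coordinates $k>N$ contribute equally to its risk and to that of the oracle. So $\mathcal E(\theta^\star,\tau)$ is the best remainder that goes with the leading constant $1+\tau$. For $t\ge0$, put

$$\Psi(t)=\sum_{j=1}^J\left[\omega_j+\frac{\mathrm{pen}_j^2}{\sigma_j^2+\mathrm{pen}_j}\mathbf 1_{\{\varphi_j>t\}}+m_j\mathbf 1_{\{\Delta_j>t\}}\right].$$

**Theorem 3.** *There is a numerical constant $C$ such that, for arbitrary $(b_k)$, blocks, penalties and $\epsilon>0$, and every number $\tau\ge0$,*

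$$C^{-1}\Psi(C\tau)\le\mathcal E(\theta^\star,\tau)\le C\,\Psi(\tau/C).$$

**Corollary 1.** *The rule $\theta^\star$ is sharp if and only if $\Psi(t_\epsilon)=O(\epsilon^2)$ for some $t_\epsilon\to0$. When $\min_j\sigma_j^2/\epsilon^2\to\infty$, this is equivalent to*

$$\sum_{j=1}^J\omega_j=O(\epsilon^2),\qquad\max_j\varphi_j\to0,\qquad\max_j\Delta_j\to0. \tag{3.5}$$

PROOF. The first claim is immediate from Theorem 3. Under (3.5), take $t_\epsilon=\max_j\max(\varphi_j,\Delta_j)$. Conversely, suppose that $\Psi(t_\epsilon)\le C\epsilon^2$. If $\varphi_j>t_\epsilon$, then $\varphi_j^2/(1+\varphi_j)\le C\epsilon^2/\sigma_j^2$. If $\Delta_j>t_\epsilon$, then $\Delta_j\le C\epsilon^2/\sigma_j^2$. This gives (3.5). □

## 4. Optimality among all estimators

Denote by $\theta^\star_\tau$ the rule with $\mathrm{pen}_j=\tau_j\sigma_j^2$. By Theorem 2, for a numerical constant $C$,

$$\mathcal E(\theta^\star_\tau,\tau)\le C\,\Phi(\tau),\qquad\Phi(\tau)=\sum_{j=1}^Jm_jP(\eta_j>\tau_j\sigma_j^2). \tag{4.1}$$

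The same function $\Phi$ limits every estimator, whether or not it is blockwise or of shrinkage type. We measure the heterogeneity of the variances in a block by

$$H_j=\frac{m_j\sigma_j^2}{\Sigma_j^2}\ge1.$$

**Theorem 4.** *For each $\delta\in(0,1]$ there are $c_\delta,n_\delta>0$, depending on $\delta$ only, such that the following holds. For arbitrary $(b_k)$, blocks, $\epsilon>0$ and $\tau\in[0,\infty)^J$, every estimator $\hat\theta$ satisfies*

$$\mathcal E(\hat\theta,\tau)\ge c_\delta\sum_{j=1}^J\bar H_j^{-n_\delta}\,m_j\,P\left(\eta_j>(1+\delta)\tau_j\sigma_j^2\right),$$

*where $\bar H_j=\min(H_j,1+1/\tau_j)$ and $1/0=\infty$.*

**Assumption A3**: $\ \max_jH_j\le H$, *with $H$ independent of $\epsilon$.*

This holds if the $b_k$ vary by a bounded factor within each block. It also holds for *arbitrary blocks* if $b_k^{-2}$ is within constant factors of a nondecreasing log-concave sequence $(w_k)$. Examples are $k^{2\beta}$ and $\exp(\beta k^r)$ with $0<r\le1$. Indeed, let $n$ be the last index of a block and $g_i=w_{n-i}/w_n$. Then $g_{2i+1}\le g_{2i}\le g_i^2$, so that $\sum g_i\le2\sum g_i^2$ over the block.

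Combining (4.1) with Theorem 4 gives the following result.

**Corollary 2.** *Assume A3 and let $\delta\in(0,1]$. There is $C=C(\delta,H)$ such that, for all $\tau\in[0,\infty)^J$,*

$$C^{-1}\Phi((1+\delta)\tau)\le\inf_{\hat\theta}\mathcal E(\hat\theta,\tau)\le\mathcal E(\theta_\tau^\star,\tau)\le C\,\Phi(\tau),$$

*and consequently*

$$\mathcal E\left(\theta^\star_{(1+\delta)\tau},(1+\delta)\tau\right)\le C^2\inf_{\hat\theta}\mathcal E(\hat\theta,\tau). \tag{4.2}$$

*If $\min_j\tau_j>0$, the same holds without A3, with $C$ depending only on $\delta$ and $\min_j\tau_j$.*

By (4.2), any inequality (1.3) that can be attained at all is attained by a Stein rule, up to a factor $1+\delta$ on $\tau_\epsilon$ and a constant factor on the remainder. In particular, under A3, a sharp estimator exists if and only if a sharp Stein rule exists. This happens if and only if $\Phi(t_\epsilon)=O(\epsilon^2)$ for some $t_\epsilon\to0$.

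Some dependence on $\bar H_j$ is unavoidable in Theorem 4. Take a single block with $H_1\ge4$. Then $\sigma_1^4\ge4\Sigma_1^2$, and so $T_1\ge4$. Let $S=\|z\|_{(1)}^2$ and $\tilde\theta_k=(1-(\sigma_1^2-2v_k)/S)z_k$ for $k\in I_1$. By Stein's formula (6.1) and Jensen's inequality, the risk of $\tilde\theta$ on the block is

$$\sigma_1^2-\mathbb E\frac{2\sigma_1^4-4\Sigma_1^2}S+\mathbb E\sum_{k\in I_1}\frac{(\sigma_1^4-4v_k^2)z_k^2}{S^2}\le\sigma_1^2-\frac{\sigma_1^4-4\Sigma_1^2}{\mathbb ES}\le R_1(\theta)+\frac{4m_1}{H_1}.$$

On the other hand, $\Phi(0)$ is of order $m_1$, by Lemma 2 in Section 6.

## 5. The minimal penalty

We now specialize to the setting of [14, Section 5]. We write $u\lesssim v$ if $u\le Cv$, and $u\simeq v$ if also $v\lesssim u$. In this section $\epsilon$ is small, and the implied constants do not depend on $\epsilon$, $j$ or $k$.

**Assumption B1**: $\ b_k\simeq k^{-\beta}$ *for some $\beta>0$.*

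**Assumption B2**: *With $\nu=\lceil\log\epsilon^{-1}\rceil$ and $L=\log\nu$, the block lengths are $T_j=\lceil\nu(1+1/L)^{j-1}\rceil$. The index $J$ is the first $j$ such that $K_j>\max\{n:\sum_{k\le n}b_k^{-2}\le\epsilon^{-2}L^3\}$.*

At least half of the indices in $I_j$ are no smaller than $(K_j-1)/2$. Hence B1 gives

$$m_j\simeq\epsilon^2K_j^{2\beta},\qquad\Sigma_j\simeq m_jT_j^{1/2},\qquad\sigma_j^2\simeq m_jT_j, \tag{5.1}$$

and A3 holds. Under B2 we have $\nu\le T_j\le K_j\lesssim LT_j$, and so

$$\log K_j\simeq\log T_j\simeq L+j/L,\qquad1\le K_j/T_j\lesssim\log K_j. \tag{5.2}$$

Since $\log K_J\gtrsim\nu=e^L$, we also have $J\ge L^2$. It follows that

$$\sum_{j=1}^J(\log K_j)^{-q}=O(1)\iff q\ge2. \tag{5.3}$$

Indeed, $\sum_{j\ge1}(L+j/L)^{-2}\le1$, while the terms with $j\le L^2$ add up to order $L^{2-q}$.

The next lemma holds for any spectrum and any block. It is proved in Section 6.1.

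**Lemma 1.** *There is a numerical constant $c_1>0$ with the following property. If $\mathrm{pen}_j=\sqrt2\,\Sigma_jx$, where $x\ge1$ and $x^3m_j/\Sigma_j\le c_1$, then, with numerical implied constants,*

$$P(\eta_j>\mathrm{pen}_j)\simeq\frac{e^{-x^2/2}}x,\qquad\mathbb E[\eta_j-\mathrm{pen}_j]_+\simeq\Sigma_j\frac{e^{-x^2/2}}{x^2},\qquad\omega_j\simeq\frac{\Sigma_j^2}{\sigma_j^2}\,\frac{e^{-x^2/2}}{x^3}.$$

By (5.1) and (5.2), the lemma applies in every block for $1\le x\le\bar x_j=2\sqrt{(\beta+1)\log K_j}$. In this range, A2 overestimates the cost of block $j$ by a factor of order $x\sqrt{T_j}$.

**Corollary 3.** *Assume B1 and B2, and put $x_j=\mathrm{pen}_j/(\sqrt2\,\Sigma_j)$. The rule $\theta^\star$ is sharp if and only if*

$$\max_j\varphi_j\to0\qquad\text{and}\qquad\sum_{j=1}^JK_j^{2\beta}(1+x_j)^{-3}e^{-x_j^2/2}=O(1). \tag{5.4}$$

*In particular:*

*(a) The penalty $\Sigma_j\sqrt{8\beta\log K_j+\gamma\log\log K_j}$ gives a sharp rule if and only if $\gamma\ge2$.*

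*(b) Let $U_j=\inf\{u\ge0:\mathbb E\eta_j\mathbf 1_{\{\eta_j\ge u\}}\le\epsilon^2\}$ and $\alpha>-1$. The penalty $(1+\alpha)U_j$ gives a sharp rule if and only if*

$$\alpha>\sqrt{\frac{4\beta}{4\beta+1}}-1.$$

*It violates A2 whenever $\alpha\le0$.*

*(c) If $\mathrm{pen}_j\lesssim\Sigma_j$, then $\mathbb E_0\|\theta^\star\|^2\gtrsim\epsilon^2N^{2\beta}$, and (1.3) fails for every choice of $\tau_\epsilon$.*

The penalty in (b) is the one proposed in [14], where sharpness is proved for $\alpha>0$. We see that $\alpha=0$ and an interval of negative values are also admissible, so A2 is not necessary. Part (c) rules out the penalty $\Sigma_j$, as was expected in [14].

PROOF. We claim that $\omega_j\simeq\epsilon^2K_j^{2\beta}(1+x_j)^{-3}e^{-x_j^2/2}$ for $x_j\le\bar x_j$. For $x_j\ge1$ this follows from Lemma 1 and (5.1). For $x_j<1$ it follows from $\omega_j\le2\Sigma_j^2/\sigma_j^2$ and the fact that $\omega_j$ decreases with the penalty. For $x_j>\bar x_j$, both sides are $O(\epsilon^2K_j^{-2})$ by monotonicity, and $\sum_jK_j^{-2}$ is bounded. Since $\max_j\Delta_j\to0$ and $\min_j\sigma_j^2/\epsilon^2\to\infty$, Corollary 1 gives (5.4). The claim for $j=J$ gives (c).

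The penalty in (a) has $\varphi_j\simeq\sqrt{\log T_j/T_j}$, which tends to 0 uniformly in $j$. The $j$th term of the series in (5.4) is of order $(\log K_j)^{-3/2-\gamma/4}$. So (a) follows from (5.3).

For (b), the function $u\mapsto\mathbb E\eta_j\mathbf 1_{\{\eta_j\ge u\}}=\mathbb E[\eta_j-u]_++uP(\eta_j>u)$ is continuous and decreasing on $[0,\infty)$. At $u=\sqrt2\,\Sigma_jx$ with $1\le x\le\bar x_j$, it is of order $\epsilon^2K_j^{2\beta}T_j^{1/2}e^{-x^2/2}$. It is therefore above $\epsilon^2$ at $x=1$ and below $\epsilon^2$ at $x=\bar x_j$. Hence $U_j=\sqrt2\,\Sigma_ju_j$, where

$$1\le u_j\le\bar x_j,\qquad e^{u_j^2/2}\simeq K_j^{2\beta}T_j^{1/2},\qquad u_j^2\simeq\log K_j.$$

Again $\max_j\varphi_j\to0$. With $c=(1+\alpha)^2$, the $j$th term in (5.4) is of order

$$K_j^{2\beta-c(2\beta+1/2)}\,(K_j/T_j)^{c/2}\,(\log K_j)^{-3/2}.$$

By (5.2), this is $\lesssim(\log K_j)^{-2}$ if $c>4\beta/(4\beta+1)$, and $\gtrsim(\log K_j)^{-3/2}$ otherwise. Now apply (5.3). Finally, Lemma 1 gives $\mathbb E[\eta_j-U_j]_+\simeq\epsilon^2/\log K_j$. By (5.3), A2 fails for $\alpha=0$, and hence for all $\alpha\le0$. □

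The smallest admissible penalty in (a) is

$$\mathrm{pen}_j^\circ=\Sigma_j\sqrt{8\beta\log K_j+2\log\log K_j}.$$

It is below $U_j$ for small $\epsilon$, so it too violates A2. It gives the asymptotically best $\tau_\epsilon$, including the constant.

**Corollary 4.** *Assume B1 and B2, and let*

$$\tau_\epsilon^\circ=\max_j\frac{\mathrm{pen}_j^\circ}{\sigma_j^2}\simeq\sqrt{\frac{\log\log\epsilon^{-1}}{\log\epsilon^{-1}}}.$$

*The rule with penalty $\mathrm{pen}_j^\circ$ satisfies (1.3) with $\tau_\epsilon=\tau_\epsilon^\circ$. Conversely, if any estimator satisfies (1.3), then $\liminf_{\epsilon\to0}\tau_\epsilon/\tau_\epsilon^\circ\ge1$.*

PROOF. The order of $\tau_\epsilon^\circ$ follows from (5.1) and (5.2). For small $\epsilon$ we have $\mathrm{pen}_j^\circ\ge c_0\Sigma_j$ for all $j$. Thus the first claim follows from (3.3) and Corollary 3(a).

Suppose that $\hat\theta$ satisfies (1.3), with $\tau_\epsilon\le(1-\delta)\tau_\epsilon^\circ$ along a sequence $\epsilon\to0$, for some $\delta\in(0,1)$. Let $j$ attain the maximum in $\tau_\epsilon^\circ$. By Theorem 4 and Lemma 1,

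$$\mathcal E(\hat\theta,\tau_\epsilon)\gtrsim m_jP\left(\eta_j>(1-\delta^2)\mathrm{pen}_j^\circ\right)=\epsilon^2K_j^{2\beta\{1-(1-\delta^2)^2\}+o(1)}.$$

Since $K_j\ge\nu\to\infty$, this contradicts (1.3). □

## 6. Proofs and technical lemmas

Unless stated otherwise, we work in one block and drop the index $j$. Vectors and sums are restricted to this block. The letters $c,C$ and all implied constants are numerical. We write

$$p=\mathrm{pen},\quad a=\sigma^2+p,\quad s=\|\theta\|^2,\quad S=\|z\|^2,\quad r(s)=\frac{\sigma^2s}{\sigma^2+s},\quad\lambda(x)=\left(1-\frac ax\right)_+,$$

and $\varrho(\theta)=\mathbb E\|\lambda(S)z-\theta\|^2$. Note that

$$\mu:=\mathbb ES=\sigma^2+s,\qquad\mathrm{Var}\,S=2\Sigma^2+4\sum v_k\theta_k^2\le2\Sigma^2+4ms.$$

We use three classical facts.

- *Stein's formula* [16]. If $g$ is weakly differentiable, $\mathbb E\|g(z)\|^2<\infty$ and each $\partial_kg_k(z)$ is integrable, then
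$$\mathbb E\|z-g(z)-\theta\|^2=\sigma^2+\mathbb E\Big[\|g(z)\|^2-2\sum v_k\partial_kg_k(z)\Big]. \tag{6.1}$$
- *Hypercontractivity* [13, Chapter 5]. A polynomial $X$ of degree at most 2 in Gaussian variables satisfies
$$\mathbb EX^4\le81(\mathbb EX^2)^2. \tag{6.2}$$
- *The Berry–Esseen inequality* [15, Chapter V]. If the $X_k$ are independent and centered, and their variances add up to 1, then the Kolmogorov distance between $\sum X_k$ and $\mathcal N(0,1)$ is at most $C\sum\mathbb E|X_k|^3$.

### 6.1. Weighted chi-square variables

**Proof of Lemma 1.** We use Cramér's change of measure. Let $d=m/\Sigma$, $d_k=v_k/(\sqrt2\,\Sigma)$ and $X=\sum d_k(\xi_k^2-1)$. Then $d_k\le d$ and $2\sum d_k^2=1$. If $c_1\le1/4$, then $2xd_k\le1/2$ and

$$\log\mathbb Ee^{xX}=x^2/2+O(dx^3).$$

Let $\tilde P$ have density proportional to $e^{xX}$ with respect to $P$. Under $\tilde P$, the $\xi_k$ are independent centered Gaussian variables with variances $(1-2xd_k)^{-1}\in[1,2]$. Hence $V=X-x$ has mean $O(dx^2)$ and variance $1+O(dx)$, and the third absolute moments of its centered summands add up to $O(d)$. By the Berry–Esseen inequality, the law of $V$ under $\tilde P$ is within $O(dx^2)$ of $\mathcal N(0,1)$ in Kolmogorov distance.

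For $i=0,1,2$,

$$\mathbb E\,V^i\mathbf 1_{\{V>0\}}=e^{-x^2/2+O(dx^3)}\ \tilde{\mathbb E}\,V^ie^{-xV}\mathbf 1_{\{V>0\}}.$$

The function $y\mapsto y^ie^{-xy}\mathbf 1_{\{y>0\}}$ has total variation $O(x^{-i})$, and its standard Gaussian expectation is of order $x^{-i-1}$. Replacing $V$ by a standard Gaussian variable in the last expectation therefore causes a relative error $O(dx^3)$. For $c_1$ small enough we obtain

$$\mathbb E\,V^i\mathbf 1_{\{V>0\}}\simeq x^{-i-1}e^{-x^2/2}.$$

The cases $i=0,1$ are the first two claims. The case $i=2$ bounds $\omega$ from above.

For the lower bound, note that $y\mapsto[y-p]_+^2/(\sigma^2+y)$ is nondecreasing. Therefore

$$\omega\ge\frac{2\Sigma^2x^{-2}}{\sigma^2+2\sqrt2\,\Sigma x}\,P(X>x+1/x).$$

Here $\Sigma x\le\sigma^2dx\le\sigma^2$. After dividing $c_1$ by 8, the first claim applies at $x+1/x$. It shows that the probability is of order $x^{-1}e^{-x^2/2}$. □

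**Lemma 2.** *For every $y\ge0$ there is $c(y)>0$, depending on $y$ only, such that $p\le y\Sigma$ implies*

$$P(\eta>p)\ge c(y),\qquad\mathbb E[\eta-p]_+\ge c(y)\Sigma,\qquad\omega\ge c(y)\Sigma^2/\sigma^2.$$

PROOF. Since $\Sigma\le\sigma^2$, it suffices to bound $P(\eta>\sqrt2\,\Sigma x)$ from below for $x=y+1$. If $x^3m/\Sigma\le c_1$, use Lemma 1. Otherwise take $k$ with $v_k=m$. By Chebyshev's inequality, $\eta-m(\xi_k^2-1)\ge-2\Sigma$ with probability at least $1/2$. By independence,

$$P(\eta>\sqrt2\,\Sigma x)\ge\tfrac12P\left(\xi_k^2>1+(\sqrt2x+2)x^3/c_1\right).\qquad\square$$

For $0\le u<1/(2m)$ and $q,x\ge0$, define

$$\Gamma(u)=\log\mathbb Ee^{u\eta},\qquad\Gamma^*(q)=\sup_u\{uq-\Gamma(u)\},\qquad F(x)=\tfrac12\{x-\log(1+x)\}.$$

Since $2F(x)=\int_0^xy(1+y)^{-1}dy$, we have

$$F(x)\ge\frac{x^2}{4(1+x)}. \tag{6.3}$$

**Lemma 3.** *The function $\Gamma^*$ is nondecreasing, and $y\Gamma^*(q)\le\Gamma^*(yq)$ for $y\ge1$. Moreover,*

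$$P(\eta>q)\le e^{-\Gamma^*(q)},\qquad\frac{F(q/\sigma^2)}\Delta\le\Gamma^*(q)\le\frac{q^2}{4\Sigma^2}. \tag{6.4}$$

*For each $q>0$ there is $u\in(0,1/(2m))$ such that the numbers $\gamma_k=2uv_k/(1-2uv_k)$ satisfy*

$$q=\sum v_k\gamma_k,\qquad\Gamma^*(q)=\sum F(\gamma_k). \tag{6.5}$$

PROOF. The function $\Gamma^*$ is nondecreasing and convex, with $\Gamma^*(0)=0$. This gives the first statement. The tail bound is Chernoff's.

We have $\Gamma(u)=\sum\Gamma_0(uv_k)$, where $\Gamma_0(x)=-x-\frac12\log(1-2x)$. This function is convex, vanishes at 0, is at least $x^2$ on $[0,1/2)$, and has Legendre transform $F$. Thus $u^2\Sigma^2\le\Gamma(u)\le\Gamma_0(um)/\Delta$, which gives the rest of (6.4).

Finally, $\Gamma'(u)=\sum v_k\gamma_k$ increases from 0 to $\infty$. Solving $\Gamma'(u)=q$ and computing $uq-\Gamma(u)$ gives (6.5). □

### 6.2. The risk in a single block

The first lemma deals with weak signals. Bounds of this type are known for soft thresholding [9], and a related bound for the Stein rule with equal variances is in [3]. The proof rests on a classical identity for noncentral chi-square variables; see [1].

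**Lemma 4.** *Let $W$ be a $\chi_2^2$ variable independent of $z$. Then*

$$s-2\sum\theta_k^2\,\mathbb E\lambda(S+v_kW)\le\varrho(\theta)\le s+\omega.$$

PROOF. Let $g_0$ be the standard Gaussian density, and let $\zeta\sim\mathcal N(t,1)$, $t\ne0$, be independent of $W$. The variable $\sqrt{\zeta^2+W}$ is the norm of a three-dimensional Gaussian vector. Its density on $(0,\infty)$ is $(x/t)\{g_0(x-t)-g_0(x+t)\}$. Hence $\mathbb E\zeta g(\zeta^2)=t\,\mathbb Eg(\zeta^2+W)$ for bounded measurable $g$, and this is also true for $t=0$. Conditioning on the other coordinates gives

$$\mathbb E\,z_kg(S)=\theta_k\,\mathbb Eg(S+v_kW). \tag{6.6}$$

Put $G(x)=x\lambda(x)^2$. Expanding the loss and using (6.6),

$$\varrho(\theta)=s+\mathbb EG(S)-2\sum\theta_k^2\,\mathbb E\lambda(S+v_kW). \tag{6.7}$$

Since $G\ge0$, the lower bound follows.

The function $G$ is continuously differentiable, with $0\le G'=2\lambda-\lambda^2\le2\lambda$. For $0\le u\le1$, let $S_u=\sum(u\theta_k+\sqrt{v_k}\xi_k)^2$. This variable is stochastically nondecreasing in $u$, because each of its independent summands is. We apply (6.6) with mean $u\theta$ and use that $\lambda$ is nondecreasing:

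$$\frac d{du}\mathbb EG(S_u)=2u\sum\theta_k^2\,\mathbb EG'(S_u+v_kW)\le4u\sum\theta_k^2\,\mathbb E\lambda(S+v_kW).$$

Integrate over $[0,1]$, note that $\mathbb EG(S_0)=\omega$, and substitute in (6.7). □

For stronger signals we combine Stein's formula with Jensen's inequality, in the spirit of [10] and [7]. Let $Q=\sum v_kz_k^2$. Formula (6.1), applied to the Lipschitz map $g(z)=\min(1,a/S)z$, gives

$$\varrho(\theta)=\mathbb Eh(S)+e(\theta), \tag{6.8}$$

where

$$h(x)=\begin{cases}x-\sigma^2,&x\le a,\\ \sigma^2+(p^2-\sigma^4)/x,&x>a,\end{cases}\qquad e(\theta)=4a\,\mathbb E\frac Q{S^2}\mathbf 1_{\{S>a\}}.$$

Denote by $h_0$ the function $h$ for $p=0$. It is concave, and $h_0(\mu)=r(s)$.

**Lemma 5.** *We have $h\ge h_0$ and*

$$\mathbb Eh(S)\le r(s)+\min\{\varphi\,r(s),\ p^2/a\}, \tag{6.9}$$

$$e(\theta)\le\min\left\{4mP(S>a),\ \frac{2\,\mathrm{Var}\,S}a,\ \frac{4\Sigma^2+8ms}{\sigma^2+s}\right\}. \tag{6.10}$$

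*If $s\ge p$, then*

$$\mathbb Eh(S)\le(1+\varphi)r(s)-p\,\mathbb E\frac{|S-a|}{\max(S,a)}. \tag{6.11}$$

PROOF. Define $\bar h(x)=a(1-\sigma^2/x)$ for $x\ge a$. For $x<a$, extend it by its tangent at $a$, that is, $\bar h(x)=p+\sigma^2(x-a)/a$. Then $\bar h$ is concave, and a direct computation gives

$$\bar h(x)-h(x)=p\,\frac{|x-a|}{\max(x,a)}.$$

If $s\ge p$, then $\bar h(\mu)=(1+\varphi)r(s)$, and Jensen's inequality gives (6.11). If $s<p$, we use $h(x)\le x-\sigma^2$ to get $\mathbb Eh(S)\le s=(1+s/\sigma^2)r(s)\le(1+\varphi)r(s)$.

The difference $h-h_0$ equals 0 on $[0,\sigma^2]$, $(x-\sigma^2)^2/x$ on $[\sigma^2,a]$ and $p^2/x$ on $[a,\infty)$. Hence $0\le h-h_0\le p^2/a$. Jensen's inequality for $h_0$ completes the proof of (6.9).

The first bound in (6.10) follows from $Q\le mS$. Next,

$$e(\theta)\le\frac{4\,\mathbb EQ}a=\frac4a\Big(\Sigma^2+\sum v_k\theta_k^2\Big),$$

which gives the second. For the third, add the inequalities $\sigma^2e(\theta)\le4\Sigma^2+4ms$ and $s\,e(\theta)\le4ms$. □

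### 6.3. Proofs of Theorems 2–4

**Proof of Theorem 2.** It is enough to prove the inequalities in one block.

*Proof of (3.2).* If $s\le p+2\Sigma$, Lemma 4 gives

$$\varrho(\theta)\le\omega+\left(1+\frac s{\sigma^2}\right)r(s)\le\omega+\left(1+\frac{p+2\Sigma}{\sigma^2}\right)r(s).$$

If $s>p+2\Sigma$, then by (6.10)

$$\frac{e(\theta)}{r(s)}\le\frac{4\Sigma^2/s+8m}{\sigma^2}\le\frac{2\Sigma+8m}{\sigma^2},$$

and we conclude by (6.8) and (6.9).

*Proof of (3.3).* Take $c_0=2\cdot10^5$. If $p<c_0\Sigma$, use (6.9) and $e(\theta)\le4m$. If $s\le p$, use Lemma 4 as above. There remains the case $s>p\ge c_0\Sigma$. We show that $e(\theta)$ is then absorbed by the negative term in (6.11).

Let $X=|S-a|$ and $D^2=\mathbb EX^2=(s-p)^2+\mathrm{Var}\,S$. By Hölder's inequality and (6.2), $\mathbb EX\ge D^3/(\mathbb EX^4)^{1/2}\ge D/9$. By the Cauchy–Schwarz inequality,

$$\mathbb E\frac X{\max(S,a)}\ge\mathbb E\frac X{a+X}\ge\frac{(\mathbb EX)^2}{a\,\mathbb EX+D^2}\ge\frac D{9a+81D}\ge\frac1{90}\min\left(1,\frac Da\right).$$

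If $D\ge a$, we are done, since $e(\theta)\le4m\le p/90$. If $D<a$, then by (6.10) it suffices to check that $\mathrm{Var}\,S\le pD/180$. When $D\le p/180$, this follows from $\mathrm{Var}\,S\le D^2$. When $p<180D$, we use $s\le p+D$ and $m\le\Sigma\le p/c_0$:

$$\mathrm{Var}\,S\le2\Sigma^2+4m(p+D)\le\frac p{c_0}(6p+4D)\le\frac{1084}{c_0}\,pD\le\frac{pD}{180}.$$

*Proof of (3.4).* The first bound follows from $[\eta-p]_+\le\sigma^2+\eta$. For the second, apply (6.8)–(6.10) at $\theta=0$, where $\varrho(0)=\omega$ and $r(0)=0$. The claim on $\bar\omega$ follows from Lemma 2 with $y=c_0$, because $m\le\Sigma$. □

**Proof of Theorem 3.** Both $\mathcal E(\theta^\star,\tau)$ and $\Psi$ are sums over the blocks. We may therefore consider one block, and write $\mathcal E=\sup_\theta\{\varrho(\theta)-(1+\tau)r(s)\}$.

*Upper bound.* Put $t=\tau/11$. By Lemma 5,

$$\varrho(\theta)-r(s)\le\min\{\varphi r(s),p^2/a\}+8\min\{\Delta r(s),m\}+4\Sigma^2/\sigma^2,$$

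and so

$$\mathcal E\le\frac{p^2}a\mathbf 1_{\{\varphi>t\}}+8m\mathbf 1_{\{\Delta>t\}}+\frac{4\Sigma^2}{\sigma^2}.$$

There are three cases.

- If $p\le\Sigma$, then $\Sigma^2/\sigma^2\le C\omega$ by Lemma 2.
- If $p>\Sigma$ and $\varphi>t$, then $\Sigma^2/\sigma^2\le2\Sigma^2/(\sigma^2+\Sigma)\le2p^2/a$.
- If $p>\Sigma$ and $\varphi\le t$, then $p+2\Sigma+8m\le\tau\sigma^2$, and (3.2) gives $\mathcal E\le\omega$.

In each case $\mathcal E\le C\Psi(t)$.

*Lower bound.* Taking $\theta=0$ gives $\mathcal E\ge\omega$. We treat the other two terms of $\Psi$ in turn.

First, we show that

$$\varphi>4\tau\quad\Longrightarrow\quad\mathcal E\ge c\,p^2/a. \tag{6.12}$$

If $p\le1000\,\Sigma$, then $p^2/a\le C\omega$ by Lemma 2. Otherwise take any $\theta$ with $s=p/2$. Then $\mu\le a$, so $\lambda(x)\le|x-\mu|/a$, and

$$\mathbb E\lambda(S+v_kW)\le\frac{\sqrt{2\Sigma^2+2mp}+2m}a\le\frac p{16a}.$$

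By Lemma 4,

$$\mathcal E\ge\frac{s(s-\tau\sigma^2)}{\sigma^2+s}-\frac{sp}{8a}\ge\frac{sp}{4a}-\frac{sp}{8a}=\frac{p^2}{16a}.$$

Second, we show that, for a sufficiently large numerical constant $M\ge16$,

$$\Delta>160M\tau\quad\Longrightarrow\quad\mathcal E\ge c\,m. \tag{6.13}$$

The hypothesis implies $\tau<1/4$. If $p>\sigma^2$, then (6.12) applies and $p^2/a\ge m/2$. Suppose now that $p\le\sigma^2$. Let $\theta$ be supported on one index $k$ with $v_k=m$, and let $s=M\sigma^2$. By the Chebyshev and Markov inequalities, the event $\{z_k^2\ge s/4,\ S\le4\mu\}$ has probability at least $1/2$. On this event $S>a$ and $Q\ge ms/4$. Hence

$$e(\theta)\ge\frac{m\sigma^2s}{32\mu^2}\ge\frac m{40M}.$$

Consider next $h_0(x)-h_0(\mu)-h_0'(\mu)(x-\mu)$. For $x\ge\mu/2$ it equals $-\sigma^4(x-\mu)^2/(x\mu^2)$. For $0\le x<\mu/2$ it is at least $-2\sigma^2$. We have $\mathrm{Var}\,S\le4m\mu$, so (6.2) gives $P(S<\mu/2)\le Cm^2/\mu^2$. Therefore

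$$\mathbb Eh(S)\ge\mathbb Eh_0(S)\ge r(s)-\frac{8m\sigma^4}{\mu^2}-\frac{C\sigma^2m^2}{\mu^2}\ge r(s)-\frac{C'm}{M^2},$$

where $C'$ does not depend on $M$. Fix $M\ge\max(16,80C')$. Then (6.8) gives $\varrho(\theta)-r(s)\ge m/(80M)$, while $\tau r(s)\le\tau\sigma^2\le m/(160M)$. This proves (6.13).

Adding the three lower bounds gives $\mathcal E\ge c\,\Psi(160M\tau)$. □

**Proof of Theorem 4.** As in [9], we use a prior with a large atom at zero; the constrained risk inequality of [2] expresses the same principle. The other component of our prior is adapted to the exponential tilt of $\eta$.

Under a prior that makes the blocks independent, the Bayes risk is the sum of the Bayes risks of the blocks. It is therefore enough to find, in one block, a prior $\pi$ for which

$$\mathcal B(\pi)=\inf_{\hat\theta}\int\left\{\mathbb E_\theta\|\hat\theta-\theta\|^2-(1+\tau)r(s)\right\}\pi(d\theta)$$

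is at least the corresponding term of the theorem. We prove this with $(1+\delta)^3$ in place of $1+\delta$. The theorem then follows on replacing $\delta$ by $\delta/7$.

*Step 1: the prior.* Put

$$t=\tau\sigma^2,\qquad q=\max\{(1+\delta)t,\Sigma\},\qquad g=\frac{q^2}{\sigma^2+q},\qquad H=\frac{m\sigma^2}{\Sigma^2}.$$

Then $q-t\ge\delta q/2$ and $g\ge\Sigma^2/(2\sigma^2)=m/(2H)$. Let $u$ and $\gamma_k$ be associated with $q$ by (6.5). Choose $B=B(\delta)\ge1$ such that

$$(1+\delta/2)\,x/2\le(1+\delta)F(x)\quad\text{for all }x>B, \tag{6.14}$$

and put $\kappa=\delta/(2+2B)$.

Let $\pi_1$ be the law under which the coordinates are independent, with

$$\theta_k\sim\mathcal N(0,\gamma_kv_k)\ \text{ if }\gamma_k\le B,\qquad\theta_k=\sqrt{\gamma_kv_k}\ \text{ if }\gamma_k>B.$$

By (6.5), $s$ has mean $q$ under $\pi_1$. We take $\pi=(1-w)\pi_0+w\pi_1$, where $\pi_0$ is the point mass at 0 and $w\le1/2$ is chosen below.

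*Step 2: the Bayes risk.* Let $\mathbb E_1$ denote expectation under the prior $\pi_1$, and let $\bar\theta(z)$ be the corresponding posterior mean. Let $Z=\prod Z_k$ be the density of the law of $z$ under $\pi_1$ with respect to its law under $\pi_0$. The posterior mean under $\pi$ is $\bar\theta\,wZ/(1-w+wZ)$. So the Bayes risk of $\pi$ is

$$wq-w\,\mathbb E_1\left[\frac{wZ}{1-w+wZ}\|\bar\theta\|^2\right].$$

The fraction is at most $\min(1,2wZ)\le(2wZ)^\kappa$. Since $r$ is concave,

$$q-(1+\tau)\mathbb E_1r(s)\ge q-(1+\tau)r(q)=\frac{q(q-t)}{\sigma^2+q}\ge\frac{\delta g}2.$$

Hence

$$\mathcal B(\pi)\ge w\left\{\frac{\delta g}2-(2w)^\kappa\,\mathbb E_1Z^\kappa\|\bar\theta\|^2\right\}. \tag{6.15}$$

*Step 3: the likelihood ratio.* We claim that, for every $k$,

$$\log\mathbb E_1Z_k^\kappa\le\kappa(1+\delta)F(\gamma_k),\qquad\mathbb E_1Z_k^\kappa\bar\theta_k^2\le\frac{2v_k\gamma_k^2}{1+\gamma_k}\,\mathbb E_1Z_k^\kappa. \tag{6.16}$$

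Suppose that $\gamma_k\le B$, so that $\kappa\gamma_k\le1/2$. Under $\pi_1$ we can write $z_k^2=v_k(1+\gamma_k)\zeta^2$, with $\zeta$ standard Gaussian. Then

$$Z_k=(1+\gamma_k)^{-1/2}e^{\gamma_k\zeta^2/2},\qquad\bar\theta_k^2=\frac{v_k\gamma_k^2}{1+\gamma_k}\zeta^2.$$

Therefore

$$\log\mathbb E_1Z_k^\kappa=-\frac\kappa2\log(1+\gamma_k)-\frac12\log(1-\kappa\gamma_k)\le\kappa F(\gamma_k)+\frac{\kappa^2\gamma_k^2}2.$$

By (6.3), $\kappa\gamma_k^2/2\le2\kappa(1+B)F(\gamma_k)=\delta F(\gamma_k)$. Also $\mathbb E_1Z_k^\kappa\zeta^2/\mathbb E_1Z_k^\kappa=(1-\kappa\gamma_k)^{-1}\le2$. This proves (6.16) in this case.

Suppose that $\gamma_k>B$. Then $\log\mathbb E_1Z_k^\kappa=\kappa(1+\kappa)\gamma_k/2$ and $\bar\theta_k^2=v_k\gamma_k$. So (6.16) follows from (6.14), $\kappa\le\delta/2$ and $\gamma_k\ge1$.

Next, $q\ge2u\Sigma^2$ by (6.5), and so $2um\le\min(1,Hq/\sigma^2)$. Since $\gamma_k/(1+\gamma_k)=2uv_k$,

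$$\sum\frac{v_k\gamma_k^2}{1+\gamma_k}\le2um\,q\le Hq\min(1,q/\sigma^2)\le2Hg.$$

By independence, (6.16) and (6.5),

$$\mathbb E_1Z^\kappa\|\bar\theta\|^2\le4Hg\,e^{\kappa(1+\delta)\Gamma^*(q)}. \tag{6.17}$$

*Step 4: conclusion.* Choose

$$2w=\left(\frac\delta{16H}\right)^{1/\kappa}e^{-(1+\delta)\Gamma^*(q)}\le1,$$

and put $n=1+1/\kappa$. By (6.15) and (6.17),

$$\mathcal B(\pi)\ge\frac{w\delta g}4\ge m\left(\frac\delta{16H}\right)^ne^{-(1+\delta)\Gamma^*(q)}.$$

By Lemma 3, $(1+\delta)\Gamma^*(q)$ is at most $1/2$ if $q=\Sigma$, and at most $\Gamma^*((1+\delta)^2t)$ otherwise. Thus

$$\mathcal B(\pi)\ge c_\delta\,H^{-n}\,m\,e^{-\Gamma^*((1+\delta)^2t)}. \tag{6.18}$$

It remains to replace $H$ by $\bar H$. Since $\Sigma\ge m$, we have $H\le1/\Delta$. If $\tau>0$, then (6.4) and (6.3) give

$$H\le\frac{\Gamma^*(t)}{F(\tau)}\le4(1+1/\tau)^2\,\Gamma^*(t)\le\frac{4n}\delta(1+1/\tau)^2e^{\delta\Gamma^*(t)/n}.$$

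Hence, for every $\tau\ge0$,

$$H^n\le(4n/\delta)^n\,\bar H^{2n}e^{\delta\Gamma^*(t)}.$$

By Lemma 3, $\delta\Gamma^*(t)+\Gamma^*((1+\delta)^2t)\le\Gamma^*((1+\delta)^3t)$. So (6.18) and (6.4) give, with a smaller $c_\delta$,

$$\mathcal B(\pi)\ge c_\delta\,\bar H^{-2n}\,m\,e^{-\Gamma^*((1+\delta)^3t)}\ge c_\delta\,\bar H^{-2n}\,m\,P\left(\eta>(1+\delta)^3\tau\sigma^2\right).\qquad\square$$
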